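\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title[Diffusions preserving a Gaussian RKHS]{Diffusions whose Koopman semigroup preserves a Gaussian Reproducing Kernel Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

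\begin{abstract}
Error bounds for learning stochastic dynamics with kernels often assume that the RKHS is invariant under the Koopman operators. We characterize the diffusions on $\R^n$ whose Koopman operators form a strongly continuous semigroup on a Gaussian RKHS. With additive noise only linear equations qualify, and for these we find the exact invariance condition, which settles an open problem of Philipp, Schaller, Worthmann, Peitz and N\"uske. With multiplicative noise there are nonlinear examples, including stochastic Lorenz systems.
\end{abstract}

\maketitle

\section{Main Results}

\begin{notation}
For a symmetric positive definite matrix $C$, let $\HH_C(\X)$ be the complex RKHS of the kernel $K(x,y)=\exp(-|C^{-1}(x-y)|^2)$ on $\X\subset\R^n$. We omit $\X$ when $\X=\R^n$, and write $\HH_\sigma$ when $C=\sigma I$. We consider non-exploding It\^o equations
\begin{equation}\label{eq:sde}
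dX_t=b(X_t)\,dt+S(X_t)\,dW_t
\end{equation}
on $\R^n$ with locally Lipschitz coefficients. The diffusion matrix, the Koopman operators and the formal generator are
\[
a=SS^T,\qquad P_tf(x)=\E[f(X_t)\mid X_0=x],\qquad L=\tfrac12\sum_{i,j}a_{ij}\partial_i\partial_j+b\cdot\nabla .
\]
We say that $(P_t)$ \emph{acts on} $\HH$ if $P_t\HH\subset\HH$ for all $t\ge0$ and $\sup_{t\le1}\|P_tf\|_{\HH}<\infty$ for each $f\in\HH$. By Lemma \ref{lem:generator}, this means that $(P_t)$ is a strongly continuous semigroup on $\HH$. The homogeneous part of degree $k$ of a power series $p$ is $p_k$. The Jacobian of $b$ is $Db$, the Laplacian $\Delta$ is applied entrywise, and symmetric matrices are ordered as quadratic forms.
\end{notation}

\begin{theorem}\label{thm:main}
The Koopman semigroup of \eqref{eq:sde} acts on $\HH_\sigma$ if and only if the following three conditions hold.
\begin{enumerate}
\item[(i)] The coefficients $a$ and $b$ are polynomials of degree at most two, and
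\[
a_2(x)x=0,\qquad x^Ta_1(x)x=0,\qquad x\cdot b_2(x)=0\qquad(x\in\R^n).
\]
\item[(ii)] At every point of $\R^n$,
\[
\tilde a:=a-\frac{\sigma^2}{4}\Big(Db+Db^T+\frac12\Delta a\Big)\ \ge\ 0 .
\]
\item[(iii)] The Koopman operators $\tilde P_t$ of the diffusion with matrix $\tilde a$ and drift $\tilde b:=b-\frac{\sigma^2}{8}\Delta b$ are bounded on $L^2(\R^n,dx)$, uniformly for $t\le1$.
\end{enumerate}
In that case $\|P_t\|_{\HH_\sigma\to\HH_\sigma}=\|\tilde P_t\|_{L^2\to L^2}$.

Moreover, $(P_t)$ acts on $\HH_\sigma$ with $\|P_t\|\le e^{ct}$ for some $c\in\R$ and all $t\ge0$ if and only if {\rm(i)} and {\rm(ii)} hold and $\dv b_2=0$. The least such $c$ is $\omega/2$, where
\begin{equation}\label{eq:omega}
\omega=\tfrac12\sum_{i,j}\partial_i\partial_ja_{ij}-\dv b .
\end{equation}
\end{theorem}

\begin{remark}
The space $\HH_C$ is covered by applying the theorem to $C^{-1}X_t$ with $\sigma=1$. No ellipticity, growth or differentiability of the coefficients is assumed. The proof shows that (i) and (ii) make the diffusion in (iii) well defined.
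\end{remark}

Invariance says that the regression of $f(X_t)$ on $X_0$ is well specified for every $f$ in the RKHS. It is a standard hypothesis for conditional mean embeddings \cite{KSS} and in finite-sample bounds for kernel approximations of the Koopman operator \cite{P1,P2}. An abstract treatment is given in \cite{Colbrook}. For deterministic maps, invariance of Gaussian and related spaces forces the map to be affine \cite{CMS,IIS,Gonzalez}. Those arguments use the fact that the Koopman operator is a composition operator, which is no longer true with noise. The only stochastic equations that we know to have been shown to preserve a Gaussian RKHS are the linear ones in \cite{P1,P3}. The next two corollaries show that whether there are nonlinear ones depends on the type of noise.

\begin{corollary}\label{cor:additive}
Let $S\equiv B$ be constant. Then $(P_t)$ acts on $\HH_C$ if and only if $b(x)=b_0+Ax$ with
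\begin{equation}\label{eq:lyap}
AC^2+C^2A^T\le4BB^T .
\end{equation}
\end{corollary}

A homogeneous quadratic field with $x\cdot b_2(x)=0$ satisfies $b_2=\frac13(Db_2-Db_2^T)x$. It can therefore be written as $b_2(x)=\sum_kx_k\Omega_kx$ with skew-symmetric matrices $\Omega_k$.

\begin{corollary}\label{cor:lorenz}
Let $b_2(x)=\sum_kx_k\Omega_kx$ be divergence free, with $\Omega_k^T=-\Omega_k$. Let $\varepsilon,\gamma>0$, and consider the Stratonovich equation
\[
dX_t=\big(b_0+AX_t+b_2(X_t)\big)\,dt+\varepsilon\,dW_t+\gamma\sum_k\Omega_kX_t\circ dW'_{k,t},
\]
where $W,W'$ are independent Brownian motions in $\R^n$. If
\[
\frac{\sigma^2}{4}\lambda_{\max}(A+A^T)+\frac{\sigma^4}{16\gamma^2}\le\varepsilon^2 ,
\]
then $(P_t)$ acts on $\HH_\sigma$ and $\|P_t\|\le e^{-t\tr A/2}$.
\end{corollary}

\begin{remark}
The drifts in Corollary \ref{cor:lorenz} include Lorenz-63, Lorenz-96 and the Fourier--Galerkin truncations of the Navier--Stokes equations on a torus. For Lorenz-63, rotational noise of this form appears in \cite{GHL}. However weak the two noises are, all sufficiently small bandwidths work. With $\gamma=0$ and $b_2\ne0$ none does, by Corollary \ref{cor:additive}.
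\end{remark}

We next consider a single transition with additive noise.

\begin{theorem}\label{thm:onestep}
Let $\X\subset\R^n$ have non-empty interior, let $\Phi:\X\to\R^n$ be any map, and let $\xi$ be any random vector in $\R^n$, with characteristic function $\varphi$. The operator $Pf(x)=\E f(\Phi(x)+\xi)$ maps $\HH_C$ into $\HH_C(\X)$ if and only if $\Phi(x)=Tx+c$ with $T$ invertible and
\begin{equation}\label{eq:norm}
\frac1{|\det T|}\sup_{\eta\in\R^n}|\varphi(\eta)|^2\exp\Big(\frac{|CT^T\eta|^2-|C\eta|^2}{4}\Big)<\infty .
\end{equation}
The left side of \eqref{eq:norm} is then $\|P\|^2$.
\end{theorem}

\begin{corollary}\label{cor:linear}
Let $dX_t=AX_t\,dt+B\,dW_t$ and $\Sigma_t=\int_0^te^{sA}BB^Te^{sA^T}ds$. For each $t\ge0$,
\[
P_t\HH_C\subset\HH_C\iff e^{tA}C^2e^{tA^T}\le C^2+4\Sigma_t ,
\]
and then $\|P_t\|=e^{-t\tr A/2}$. Invariance holds for all $t\ge0$ if and only if \eqref{eq:lyap} holds.
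\end{corollary}

Philipp, Schaller, Worthmann, Peitz and N\"uske \cite{P3} proved invariance for all $t$ under the condition $AC^2+C^2A^T\le2BB^T$, and posed its necessity as an open problem. Their condition amounts to asking that $P_t$ turn each kernel function into a Gaussian which is at least as wide. By Corollary \ref{cor:linear} it is not necessary, and the exact constant is $4$. For a stable example take $B=C=I_2$ and $A=\left(\begin{smallmatrix}-1&5\\0&-1\end{smallmatrix}\right)$, so that $\lambda_{\max}(A+A^T)=3$.

Our last two statements concern bounded state spaces and large lags. A Markov semigroup $(P_t)$ on a Borel set $\X\subset\R^n$ is called a \emph{diffusion on} a non-empty open set $U\subset\X$ if
\begin{equation}\label{eq:local}
\lim_{t\downarrow0}\frac{P_tf(x)-f(x)}{t}=Lf(x)\qquad(x\in U,\ f\in C_b^2(\R^n))
\end{equation}
for some coefficients $a=a^T$ and $b$ on $U$. Nothing is required at the boundary, so reflection is allowed.

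\begin{proposition}\label{prop:compact}
Let $\X$ be the closure of a bounded open set $U$. If $(P_t)$ is a diffusion on $U$ with $a\ge\varepsilon I$ for some $\varepsilon>0$, then it acts on no $\HH_C(\X)$.
\end{proposition}

\begin{proposition}\label{prop:tanh}
For $dX_t=-\tanh(X_t)\,dt+dW_t$ on $\R$, we have $P_t\HH_\sigma\subset\HH_\sigma$ for every $t\ge\sigma^2/4$.
\end{proposition}

\begin{remark}
Proposition \ref{prop:tanh} shows that Theorem \ref{thm:main} needs a hypothesis at small lags. We do not know whether, for nonlinear equations, invariance for all $t$ already implies $\sup_{t\le1}\|P_tf\|<\infty$. Nor do we know whether (i)--(iii) can hold with $\dv b_2\ne0$.
\end{remark}

\section{Proofs of Main Results}

\subsection{The Gaussian RKHS around a Complex Centre}
For complex vectors, $u\cdot w=\sum u_jw_j$ and $u^2=u\cdot u$. We use the following known facts \cite{SHS,Minh}. The elements of $\HH_C$ extend to entire functions on $\C^n$, with reproducing kernel $\exp(-(C^{-1}(z-\bar w))^2)$. If $\X$ has non-empty interior, restriction is a unitary map $\HH_C\to\HH_C(\X)$, and we identify the two spaces. For a constant $\kappa_C>0$,
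\begin{equation}\label{eq:fourier}
\|f\|^2=\kappa_C\int|\hat f(\eta)|^2e^{|C\eta|^2/4}\,d\eta,\qquad |f(x+iy)|\le\|f\|\,e^{2|C^{-1}y|^2},
\end{equation}
and $\HH_C$ consists of the continuous $L^2$ functions for which the integral is finite. In particular $\HH_C$ embeds continuously in $C_b^2(\R^n)$, and its elements vanish at infinity.

By a linear change of variables, it suffices to prove Theorem \ref{thm:main} and Proposition \ref{prop:compact} for $C=I$. We write $\HH$ for this space.

Let $\F$ be the Fock space with kernel $e^{2u\cdot\bar w}$, in which $\sqrt{2^{|\alpha|}/\alpha!}\,u^\alpha$ is an orthonormal basis. It is the orthogonal sum of the spaces $\F_k$ of homogeneous polynomials of degree $k$. For $Q\in\F_k$ and a unit vector $v\in\R^n$,
\begin{equation}\label{eq:fock}
\begin{gathered}
\|u_jQ\|^2\le\tfrac{k+1}2\|Q\|^2,\qquad\|\partial_jQ\|^2\le2k\|Q\|^2,\\
|Q(v)|^2\le\frac{2^k}{k!}\|Q\|^2,\qquad\|(v\cdot u)^k\|^2=\frac{k!}{2^k}.
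\end{gathered}
\end{equation}
For real $z$, the next lemma is Minh's family of orthonormal bases \cite{Minh}. For complex $z$ it is a form of Bargmann's translation operators \cite{Bargmann}.

\begin{lemma}\label{lem:centre}
For every $z=x+iy\in\C^n$, the formula
\[
(U_zf)(u)=e^{-2|y|^2+4iy\cdot u+u^2}f(z+u)
\]
defines a unitary operator $U_z:\HH\to\F$.
\end{lemma}

\begin{proof}
With the transported norm, $U_z\HH$ has reproducing kernel
\[
\exp\big(-4|y|^2+4iy\cdot(u-\bar w)+u^2+\bar w^2-(2iy+u-\bar w)^2\big)=e^{2u\cdot\bar w}.\qedhere
\]
\end{proof}

We also need some classical facts on Killing tensors, for which we include proofs. Write $\partial_v=v\cdot\nabla$.

\begin{lemma}\label{lem:lines}
Let $a=a^T$ and $b$ be smooth on $\R^n$, and let $m\ge1$.
\begin{enumerate}
\item[(a)] If $\partial_v^m(v\cdot b)\equiv0$ for all $v\in\R^n$, then $b$ is a polynomial of degree at most $m$. If $\partial_v^m(v^Tav)\equiv0$ for all $v$, then $a$ is a polynomial of degree at most $m+1$.
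\item[(b)] Condition {\rm(i)} is equivalent to
\begin{equation}\label{eq:killing}
\partial_v(v^Tav)\equiv0,\qquad\partial_v^2(v\cdot b)\equiv0\qquad(v\in\R^n).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Differentiating with respect to $v$ in the direction $w$ gives
\[
m\,\partial_w\partial_v^{m-1}(v\cdot b)+\partial_v^m(w\cdot b)=0 .
\]
Apply $\partial_v$ to get $\partial_v^{m+1}(w\cdot b)=0$ for all $v,w$, which is the first claim. For $a$, the same step gives $\partial_v^{m+1}(v\cdot aw)=0$, and the first claim applies to the field $aw$.

(b) By (a) we may assume that $a,b$ have degree at most two. Then \eqref{eq:killing} splits into homogeneous parts. We have $\partial_v^2(v\cdot b_2)=2v\cdot b_2(v)$ and $\partial_v(v^Ta_1v)=v^Ta_1(v)v$. With $\psi(v)=v^Ta_2(v)v$,
\[
\partial_v(v^Ta_2v)(x)=x\cdot\nabla\psi(v)-2x^Ta_2(v)v .
\]
Each of the two conditions on $a_2$ implies $\psi=0$, so they are equivalent.
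\end{proof}

\subsection{The Coefficients of the Generator}
Equation \eqref{eq:sde} satisfies \eqref{eq:local} with $U=\R^n$. This follows from It\^o's formula stopped on leaving the unit ball around $x$, since the probability of leaving before time $t$ is $O(t^2)$.

\begin{lemma}\label{lem:generator}
Let $(P_t)$ be a diffusion on $U\subset\X$ which acts on $\HH=\HH(\X)$. Then it is strongly continuous on $\HH$. The coefficients $a,b$ extend to entire functions, and the generator $G$ satisfies $Gf=Lf$ on $\C^n$ for all $f\in D(G)$. There are $M\ge1$ and $\lambda_0\ge0$ such that
\begin{equation}\label{eq:HY}
M\|(\lambda-G^*)h\|\ge(\re\lambda-\lambda_0)\|h\|\qquad(\lambda\in\C,\ h\in D(G^*)).
\end{equation}
\end{lemma}

\begin{proof}
Convergence in $\HH$ implies uniform convergence, so each $P_t$ is closed and hence bounded. The uniform boundedness principle gives $\sup_{t\le1}\|P_t\|<\infty$, and so $\|P_t\|\le Me^{\lambda_0t}$. The kernel functions $K_x$, $x\in U$, span a dense subspace, and $P_tf(x)\to f(x)$ on $U$. Thus $P_tf\to f$ weakly as $t\downarrow0$, which for a semigroup implies strong continuity \cite{Pazy}. The adjoint semigroup has generator $G^*$ and the same bound, and \eqref{eq:HY} is its Hille--Yosida estimate.

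By \eqref{eq:local}, $Gf=Lf$ on $U$ for $f\in D(G)$. Fix $z\in\C^n$ and put $d=n+n(n+1)/2$. The map $J_zf=(\nabla f(z),\nabla^2f(z))$ from $\HH$ to $\C^d$ is continuous, and it is onto by Lemma \ref{lem:centre}. It remains onto on the dense subspace $D(G)$. Choose $f_1,\dots,f_d\in D(G)$ such that the entire function $\delta(w)=\det(J_wf_1,\dots,J_wf_d)$ is non-zero at $z$.

Cramer's rule solves the equations $Lf_k=Gf_k$ for the coefficients. The solution is meromorphic on $\C^n$, holomorphic near $z$, and equal to $(a,b)$ on $U\setminus\{\delta=0\}$. The solutions obtained from two points $z$ agree on a non-empty open subset of $\R^n$, so they coincide. The common solution is therefore entire and equals $(a,b)$ on all of $U$. The identity theorem gives $Gf=Lf$ on $\C^n$.
\end{proof}

Fix a centre $z=x+iy$. On its domain, $\hat G=U_zGU_z^{-1}$ is the differential operator $\frac12\sum\hat a_{ij}\partial_i\partial_j+\hat b\cdot\nabla+\hat q$, where, with $\zeta=-4iy-2u$,
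\begin{equation}\label{eq:hat}
\begin{gathered}
\hat a(u)=a(z+u),\qquad\hat b(u)=b(z+u)+\hat a(u)\zeta,\\
\hat q(u)=\tfrac12\zeta^T\hat a(u)\zeta+b(z+u)\cdot\zeta-\tr\hat a(u).
\end{gathered}
\end{equation}
For $j\ge-2$ let
\[
L_j=\tfrac12\tr(\hat a_{j+2}\nabla^2)+\hat b_{j+1}\cdot\nabla+\hat q_j:\ \F_k\to\F_{k+j},
\]
where terms of negative degree are zero. Let $L_j^*:\F_{k+j}\to\F_k$ be its adjoint. For $F\in D(\hat G)$ we have $(\hat GF)_m=\sum_{j=-2}^mL_jF_{m-j}$. This sum is finite, so every polynomial lies in $D(\hat G^*)$, and
\begin{equation}\label{eq:adjoint}
\hat G^*Q=\sum_{j=-2}^mL_j^*Q\qquad(Q\in\F_m).
\end{equation}

At a fixed point of a deterministic system, the adjoint preserves the filtration by degree, a fact used in \cite{IHIK}. Here it does not. The next proof compares it with its degree-lowering part, which is nilpotent.

\begin{lemma}\label{lem:poly}
In the setting of Lemma \ref{lem:generator}, $a$ and $b$ are polynomials.
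\end{lemma}

\begin{proof}
Take a real centre $z=x$. The constants below may depend on $x$. For $N\ge1$ let $V_N=\F_0\oplus\dots\oplus\F_N$. On $V_N$ write
\[
\hat G^*=E+R,\qquad E=L_{-2}^*+L_{-1}^*+L_0^*,\qquad R=\sum_{j\ge1}L_j^* .
\]
Each of $L_{-2},L_{-1},L_0$ is a finite linear combination of products of at most four operators $u_i$ or $\partial_i$. By \eqref{eq:fock} there is $c_1>0$, independent of $N$, with $\|EQ\|\le c_1N^2\|Q\|$ on $V_N$. Put $\Lambda_N=2\lambda_0+2Mc_1N^2$. Then \eqref{eq:HY} gives
\[
\|(\lambda-R)Q\|\ge\frac{\lambda}{2M}\|Q\|\qquad(Q\in V_N,\ \lambda\ge\Lambda_N).
\]
The operator $R$ maps $V_N$ to itself, and $R^{N+1}=0$ there. Hence
\[
\Pi(s)=(I-sR)^{-1}=\sum_{k=0}^Ns^kR^k
\]
is a polynomial of degree at most $N$, with $\|\Pi(s)\|\le2M$ for $0\le s\le1/\Lambda_N$. Markov's inequality states that $|p'(0)|\le2N^2\ell^{-1}\max_{[0,\ell]}|p|$ for real polynomials $p$ of degree at most $N$. Applying it to $p(s)=\re\la\Pi(s)Q,Q'\ra$, we obtain
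\[
\|R|_{V_N}\|\le4MN^2\Lambda_N\le c_2N^4 .
\]

For $j\ge1$, the map $L_j^*:\F_{k+j}\to\F_k$ is a block of $R|_{V_{k+j}}$. So $\|L_j|_{\F_k}\|\le c_2(k+j)^4$. Let $v\in\R^n$ be a unit vector. Apply $L_j$ to $(v\cdot u)^k$ and evaluate at $u=v$. By \eqref{eq:fock},
\[
\Big|\tfrac12k(k-1)\,v^T\hat a_{j+2}(v)v+k\,v\cdot\hat b_{j+1}(v)+\hat q_j(v)\Big|
\le c_2(k+j)^4\Big(\frac{2^jk!}{(k+j)!}\Big)^{1/2}.
\]
For fixed $j$ the right side is $O(k^{4-j/2})$ as $k\to\infty$. If $j\ge9$ it tends to zero, so the polynomial in $k$ on the left vanishes identically.

Thus $\tau\mapsto v^T\hat a(\tau v)v$ is a polynomial of degree at most $10$, and $\tau\mapsto v\cdot\hat b(\tau v)$ is one of degree at most $9$. By \eqref{eq:hat}, $\tau\mapsto v\cdot b(x+\tau v)$ has degree at most $11$. These bounds on the degree do not depend on the centre $x$. Hence $\partial_v^{12}(v^Tav)\equiv0$ and $\partial_v^{12}(v\cdot b)\equiv0$, and Lemma \ref{lem:lines}(a) applies.
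\end{proof}

\begin{lemma}\label{lem:structure}
If the Koopman semigroup of \eqref{eq:sde} acts on $\HH$, then {\rm(i)} holds.
\end{lemma}

\begin{proof}
Now let the centre $z=x+iy$ be complex. By \eqref{eq:adjoint} and \eqref{eq:fock},
\[
\|\hat G^*1-\overline{\hat q(0)}\,1\|\le c_3\big(|\hat a(0)|+|\hat b(0)|\big),
\]
with $c_3$ depending only on $n$. Use \eqref{eq:HY} with $\lambda=\overline{\hat q(0)}$ and insert \eqref{eq:hat}. For a constant $c_4$ independent of $z$, this gives
\begin{equation}\label{eq:pointwise}
y\cdot\im b(z)-2y^T\re a(z)\,y\le c_4\big(1+|a(z)|+|a(z)y|+|b(z)|\big).
\end{equation}

By Lemma \ref{lem:poly}, $m=\max(\deg a,\deg b-1)$ is finite. If $m\le0$ there is nothing to prove, so let $m\ge1$. Replace $z$ by $rz$ in \eqref{eq:pointwise}, divide by $r^{m+2}$ and let $r\to\infty$:
\begin{equation}\label{eq:top}
y\cdot\im b_{m+1}(z)-2y^T\re a_m(z)\,y\le0\qquad(z\in\C^n).
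\end{equation}
Also $a_m\ge0$ on $\R^n$, because $a\ge0$.

We claim that the pair $(a_m,b_{m+1})$ satisfies \eqref{eq:killing}. Fix $x,v\in\R^n$ and consider the real polynomials
\[
\alpha(\tau)=v^Ta_m(x+\tau v)v,\qquad\beta(\tau)=v\cdot b_{m+1}(x+\tau v).
\]
Suppose that $j=\max(\deg\alpha,\deg\beta-1)\ge1$. Let $\alpha_*$ be the coefficient of $\tau^j$ in $\alpha$, and $\beta_*$ that of $\tau^{j+1}$ in $\beta$. They are not both zero. Since $\alpha\ge0$ on $\R$, we have $\alpha_*\ge0$, and $\alpha_*=0$ if $j=1$. Put $z=x+re^{i\theta}v$ in \eqref{eq:top}, divide by $r^{j+2}/2$ and let $r\to\infty$:
\begin{align*}
0&\ge2\beta_*\sin\theta\sin(j+1)\theta-4\alpha_*\sin^2\theta\cos j\theta\\
&=\alpha_*\cos(j-2)\theta+(\beta_*-2\alpha_*)\cos j\theta+(\alpha_*-\beta_*)\cos(j+2)\theta .
\end{align*}
The mean of the last expression over $\theta$ is $\alpha_*\ge0$ if $j=2$, and zero otherwise. So the expression vanishes identically. Its highest frequency gives $\alpha_*=\beta_*$, and for $j\ge2$ its lowest gives $\alpha_*=0$. In all cases $\alpha_*=\beta_*=0$, a contradiction. The claim follows.

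By Lemma \ref{lem:lines}, the pair $(a_m,b_{m+1})$ satisfies (i). In particular $m\le2$. If $m=1$, this is already (i) for $(a,b)$. If $m=2$, it says that $b_3=0$ and $a_2(v)v=0$ for all $v$. Then
\[
0\le v^Ta(\tau v)v=v^Ta_0v+\tau\,v^Ta_1(v)v\qquad(\tau\in\R),
\]
so $v^Ta_1(v)v=0$. Finally put $z=r(\pm1+i)v$ in \eqref{eq:pointwise}. Since $a_2(v)v=0$, the right side is $O(r^2)$. The left side is $\pm2r^3\,v\cdot b_2(v)+O(r^2)$. Hence $v\cdot b_2(v)=0$.
\end{proof}

\subsection{Transfer to $L^2$ and the Classification}
We shall use two published theorems.

\begin{theorem}[Phillips \cite{Phillips}]\label{thm:phillips}
A densely defined operator $T$ on a Hilbert space with $\re\la Tg,g\ra\le0$ for all $g\in D(T)$ has an extension which generates a strongly continuous contraction semigroup.
\end{theorem}

\begin{theorem}[{Trevisan \cite[Theorem 2.5]{Trevisan}}]\label{thm:trevisan}
Let $L$ have Borel coefficients $a\ge0$ and $b$. Let $(\nu_t)_{0\le t\le t_0}$ be a weakly continuous family of probability measures on $\R^n$ such that $\int_0^{t_0}\nu_t(|a|+|b|)\,dt<\infty$ and $\nu_t(g)=\nu_0(g)+\int_0^t\nu_s(Lg)\,ds$ for all $g\in C_c^\infty$. Then some solution of the martingale problem for $L$ has marginals $\nu_t$.
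\end{theorem}

Let $\Gamma g(x)=\E g(x+Z/2)$, with $Z$ a standard Gaussian vector. This is the Fourier multiplier $e^{-|\eta|^2/8}$. It is injective on the tempered distributions $\Sch'$, and by \eqref{eq:fourier} it is a constant multiple of a unitary map $L^2\to\HH$. Let $\tilde L$ be the operator with coefficients $(\tilde a,\tilde b)$, and $\tilde L^\dagger$ its formal adjoint.

\begin{lemma}\label{lem:conj}
If {\rm(i)} holds, then $L\Gamma=\Gamma\tilde L$ on $\Sch'$.
\end{lemma}

\begin{proof}
We have $\partial_i\Gamma=\Gamma\partial_i$ and $x_i\Gamma=\Gamma(x_i-\frac14\partial_i)$. For a polynomial $p$ of degree at most two, it follows that
\[
p\,\Gamma=\Gamma\Big(p-\tfrac18\Delta p-\tfrac14\sum_k(\partial_kp)\,\partial_k+\tfrac1{32}\sum_{k,l}(\partial_k\partial_lp)\,\partial_k\partial_l\Big).
\]
Apply this to each $a_{ij}$ and $b_i$. The resulting terms of order three and four have symbols, in the dual variable $v$, proportional to $\partial_v(v^Tav)$, $\partial_v^2(v\cdot b)$ and $\partial_v^2(v^Tav)$. These vanish by \eqref{eq:killing}. The remaining terms form $\tilde L$.
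\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
\emph{Necessity of {\rm(i)} and {\rm(ii)}.} Suppose that $(P_t)$ acts on $\HH$. Lemma \ref{lem:structure} gives (i). By Lemma \ref{lem:conj}, the generator $\tilde G=\Gamma^{-1}G\Gamma$ on $L^2$ satisfies $\tilde Gg=\tilde Lg$ in $\Sch'$. So the Schwartz space $\Sch$ lies in $D(\tilde G^*)$, and $\tilde G^*=\tilde L^\dagger$ there.

Assume that $v^T\tilde a(x_0)v=-2\kappa<0$ for some $x_0,v$. Apply \eqref{eq:HY}, transported to $L^2$, to $\phi(x)e^{irv\cdot x}$ with $\phi\in C_c^\infty$ and $\lambda=\kappa r^2$. Dividing by $r^2$ and letting $r\to\infty$ gives
\[
M\big\|(\kappa+\tfrac12v^T\tilde av)\phi\big\|_2\ge\kappa\|\phi\|_2 .
\]
This fails when $\phi\ne0$ is supported close enough to $x_0$. So (ii) holds.

\smallskip
\emph{The role of {\rm(iii)}.} From now on assume (i) and (ii). The matrix $\tilde a\ge0$ has bounded second derivatives, so $\tilde a^{1/2}$ is Lipschitz \cite[Theorem 5.2.3]{SV}. Since $x\cdot b_2(x)=0$, both $L|x|^2$ and $\tilde L|x|^2$ are $O(1+|x|^2)$. Hence the equation with coefficients $\tilde b$ and $\tilde a^{1/2}$ has a unique non-exploding solution, and the martingale problem for $\tilde L$ is well posed. Also $\E|X_t|^2$ is locally bounded in $t$.

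Let $X_0=x$, and let $\nu_t$ be the law of $X_t+Z/2$, with $Z$ independent of $X$. For $g\in C_c^\infty$ we have $\Gamma g\in\Sch$. It\^o's formula and Lemma \ref{lem:conj} give
\[
\nu_t(g)-\nu_0(g)=\int_0^t\E\,(L\Gamma g)(X_s)\,ds=\int_0^t\nu_s(\tilde Lg)\,ds .
\]
By Theorem \ref{thm:trevisan} and well-posedness, $\nu_t$ is the law at time $t$ of the $\tilde L$-diffusion started from $\nu_0$. That is,
\begin{equation}\label{eq:intertwine}
P_t\Gamma g=\Gamma\tilde P_tg\qquad\text{for all bounded Borel }g .
\end{equation}
If $P_t$ is bounded on $\HH$, then \eqref{eq:intertwine} and the injectivity of $\Gamma$ give $\|\tilde P_tg\|_2\le\|P_t\|\,\|g\|_2$ for bounded $g\in L^2$. Conversely, if $\tilde P_t$ is bounded on $L^2$, then $\|P_tf\|\le\|\tilde P_t\|\,\|f\|$ on the dense subspace $\Gamma(L^2\cap L^\infty)$. This extends to all of $\HH$, because convergence in $\HH$ is uniform. The first equivalence and the equality of norms are proved.

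\smallskip
\emph{Exponential bounds.} The function $\omega$ in \eqref{eq:omega} is affine, with linear part $-\dv b_2$. Since $\tilde a-a$ is affine and $\tilde b-b$ is constant, $\tilde L^\dagger1=\omega$. Integrating $\tilde L|g|^2=2\re(\bar g\tilde Lg)+\nabla\bar g^T\tilde a\nabla g$, we get
\begin{equation}\label{eq:form}
2\re\la\tilde L^\dagger g,g\ra=\int\omega|g|^2\,dx-\int\nabla\bar g^T\tilde a\,\nabla g\,dx\qquad(g\in\Sch).
\end{equation}

Suppose that $\dv b_2=0$. By \eqref{eq:form} and Theorem \ref{thm:phillips}, $\tilde L^\dagger|_{\Sch}$ has an extension $\mathcal A$ which generates a semigroup bounded by $e^{\omega t/2}$. Then $\mathcal A^*$ generates a semigroup $T_t$ with the same bound, and $\mathcal A^*g=\tilde Lg$ in $\Sch'$ for $g\in D(\mathcal A^*)$. For such $g$, the function $u(t,\cdot)=\Gamma T_tg$ is $C^1$ in $t$ with values in $\HH\subset C_b^2$, and $\partial_tu=Lu$. Thus $u(t-s,X_s)$, $0\le s\le t$, is a bounded local martingale, and $u(t,\cdot)=P_t\Gamma g$. By density, $P_t=\Gamma T_t\Gamma^{-1}$ on $\HH$. So $(P_t)$ acts on $\HH$ and $\|P_t\|\le e^{\omega t/2}$.

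Conversely, suppose that $\|P_t\|\le e^{ct}$ for all $t$. Then the left side of \eqref{eq:form} is at most $2c\|g\|_2^2$. Take $g(x)=\phi(x/r)$ with $0\ne\phi\in C_c^\infty$, and let $r\to\infty$. The second integral is $O(\|g\|_2^2)$, since $\tilde a$ is quadratic. If $\dv b_2\ne0$, choose $\phi$ supported in $\{\dv b_2<0\}$. The first integral is then eventually at least a positive multiple of $r\|g\|_2^2$, which is impossible. So $\omega$ is constant. Now take $\phi$ radial. By (i), $x^T\tilde a(x)x=x^T\tilde a(0)x$, so the second integral is $O(r^{-2}\|g\|_2^2)$. Hence $2c\ge\omega$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:additive}}]
Passing to $C^{-1}X_t$ replaces $(A,B)$ by $(C^{-1}AC,C^{-1}B)$, so we may take $C=I$. If $(P_t)$ acts on $\HH$, then $b$ has degree at most two and $Db+Db^T\le4BB^T$ everywhere. The linear part $Db_2+Db_2^T$ must then vanish. Lemma \ref{lem:lines}(a) with $m=1$ gives $b_2=0$, and (ii) becomes \eqref{eq:lyap}. The converse follows from the last part of Theorem \ref{thm:main}.
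\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:lorenz}}]
In It\^o form,
\[
a=\varepsilon^2I+\gamma^2\sum_k\Omega_kxx^T\Omega_k^T,\qquad b=b_0+Ax+\frac{\gamma^2}2\sum_k\Omega_k^2x+b_2(x).
\]
So (i) holds. Since $\frac12\Delta a=-\gamma^2\sum_k\Omega_k^2$, the It\^o correction cancels in $\tilde a$. With $s_k=v\cdot\Omega_kx$,
\begin{align*}
v^T\tilde a(x)v&=\varepsilon^2|v|^2-\frac{\sigma^2}2v^TAv+\sum_k\Big(\gamma^2s_k^2-\frac{\sigma^2}2v_ks_k\Big)\\
&\ge\Big(\varepsilon^2-\frac{\sigma^2}4\lambda_{\max}(A+A^T)-\frac{\sigma^4}{16\gamma^2}\Big)|v|^2\ge0 .
\end{align*}
Finally $\sum\partial_i\partial_ja_{ij}=\gamma^2\sum_k\tr\Omega_k^2$, so $\omega=-\tr A$. Apply the last part of Theorem \ref{thm:main}.
\end{proof}

\subsection{Single Lags and Bounded State Spaces}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:onestep}}]
Suppose that $P\HH_C\subset\HH_C(\X)$. By the closed graph theorem, $P$ is bounded. Choose an open ball $D$ of radius $\rho$ around $0$ on which $|\varphi|\ge1/2$. For $h\in L^2(D)$ let $g_h(x)=\int_Dh(\eta)e^{i\eta\cdot x}d\eta$. Then $Pg_{h/\varphi}=g_h\circ\Phi$. By \eqref{eq:fourier},
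\begin{equation}\label{eq:PW}
g_h\circ\Phi\in\HH_C(\X),\qquad\|g_h\circ\Phi\|\le c_5\|h\|_2 .
\end{equation}

We first extend $\Phi$. Choose $h\in C_c^\infty(D)$ with $g=g_h>0$ on $\R^n$. For instance, let $g$ be the convolution of a Gaussian with $|g_{h_0}|^2$, where $0\ne h_0\in C_c^\infty(\frac12D)$. Fix a coordinate $j$. Each $x_j^kg$ is again of the form $g_{h'}$, so $\Phi_j^k\cdot(g\circ\Phi)$ is the restriction to $\X$ of an entire function $e_k$. By the identity theorem, $e_0(e_1/e_0)^k=e_k$ for every $k$. A pole of $e_1/e_0$ along a hypersurface would give $e_k$ a pole for large $k$. So $e_1/e_0$ is entire, and it equals $\Phi_j$ on $\X$.

With this extension, $g_h\circ\Phi$ is entire for every $h\in L^2(D)$. Combine \eqref{eq:PW} with the pointwise bound in \eqref{eq:fourier} and take the supremum over $\|h\|_2\le1$:
\[
\int_De^{-2\eta\cdot\im\Phi(x+iy)}\,d\eta\le c_5^2\,e^{4|C^{-1}y|^2}.
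\]
The left side is at least a fixed positive multiple of $e^{\rho|\im\Phi(x+iy)|}$. Hence $|\im\Phi(x+iy)|\le c_6(1+|y|^2)$. By Liouville's theorem for harmonic functions, $\Phi$ is a polynomial of degree at most two. Its coefficients are real, so $\im\Phi(x+iy)=D\Phi(x)y$. This is bounded in $x$ for each $y$, and therefore $\Phi(x)=Tx+c$.

Now let $\Phi$ be any affine map $Tx+c$. By \eqref{eq:fourier}, $\E f(Tz+c+\xi)$ is entire in $z$, so it is the only possible extension of $Pf$ to an element of $\HH_C$. If $T$ is singular and $f=K_0$, this function is positive and constant along some line, so it is not in $\HH_C$. If $T$ is invertible, a change of variables in \eqref{eq:fourier} gives
\[
\|Pf\|^2=\frac{\kappa_C}{|\det T|}\int|\hat f(\eta)|^2\,|\varphi(\eta)|^2\,e^{|CT^T\eta|^2/4}\,d\eta .
\]
This is finite for all $f\in\HH_C$ exactly when \eqref{eq:norm} holds, and it gives the stated norm.
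\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:linear}}]
Apply Theorem \ref{thm:onestep} with $T=e^{tA}$ and $|\varphi(\eta)|^2=e^{-\eta^T\Sigma_t\eta}$. Put $Y_t=e^{tA}C^2e^{tA^T}-C^2-4\Sigma_t$. The supremum in \eqref{eq:norm} equals $1$ if $Y_t\le0$, and is infinite otherwise. Moreover $Y_0=0$ and
\[
\frac{d}{dt}Y_t=e^{tA}\big(AC^2+C^2A^T-4BB^T\big)e^{tA^T}.
\]
So $Y_t\le0$ for all $t\ge0$ if and only if \eqref{eq:lyap} holds.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:compact}}]
Suppose that $(P_t)$ acts on $\HH(\X)$. Fix a unit vector $v$, and let $x_0$ maximize $v\cdot x$ on $\X$. By Lemma \ref{lem:generator} the coefficients are entire, so $a(x_0)\ge\varepsilon I$. The functional $f\mapsto Lf(x_0)$ is continuous on $\HH$ and equals $\la Gf,K_{x_0}\ra$ on $D(G)$. Hence $K_{x_0}\in D(G^*)$, and $t\mapsto P_tf(x_0)$ has derivative $Lf(x_0)$ at $t=0$ for every $f\in\HH$.

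Take $f(x)=e^{-|x-x_0-rv|^2}$ with $r>0$. Its maximum over $\X$ is attained at $x_0$. So $P_tf(x_0)\le f(x_0)$, and $Lf(x_0)\le0$. But
\[
Lf(x_0)=\big(2r^2\,v^Ta(x_0)v+2r\,v\cdot b(x_0)-\tr a(x_0)\big)e^{-r^2},
\]
which is positive for large $r$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:tanh}}]
Let $f\in\HH_\sigma$ and $u=P_tf$. Differentiating the flow gives
\[
u'(x)=\E\Big[f'(X_t)\exp\Big(-\int_0^t\sech^2X_s\,ds\Big)\Big].
\]
We remove the drift by Girsanov's theorem and It\^o's formula, as in \cite{Benes}. The law of $X$ on $[0,t]$ has density
\[
\frac{\cosh x}{\cosh Y_t}\exp\Big(\int_0^t\sech^2Y_s\,ds-\frac t2\Big)
\]
with respect to that of $Y=x+W$. Therefore
\[
u'(x)=e^{-t/2}\cosh x\ \E\big[(f'\sech)(x+W_t)\big]=\sum_\pm\E\,g_\pm(x\mp t+W_t),
\]
where $g_\pm=\frac12(1\pm\tanh)f'\in L^2$. It follows that $\int|\widehat{u'}(\eta)|^2e^{t\eta^2}d\eta<\infty$.

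Since the drift is bounded by $1$, we also have $|u(x)|\le\E\sup_{|s|\le t}|f(x+W_t+s)|$. This function of $x$ is in $L^2$, because $f,f'\in L^2$. So $u\in L^2$, and \eqref{eq:fourier} shows that $u\in\HH_\sigma$ when $t\ge\sigma^2/4$.
\end{proof}

\end{document}
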